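\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\bf #1}}
\begin{document}
\baselineskip=6mm
\begin{center}
{\large\bf Split general quasi-variational inequality problem without the projection condition: number of solutions and convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Projection methods for quasi-variational inequalities rely on a Lipschitz condition for the projection onto the constraint set, which fails for very simple constraints. We drop this condition and treat the constraint level as a Gaussian parameter, in finite or infinite dimension. We prove that a strongly monotone general quasi-variational inequality with Lipschitz coupling and bounded multipliers has finitely many solutions at almost every level. No differentiability is required, and the Lipschitz constant $\nu$ of the coupling may be large. The supremum of the mean number of solutions is found exactly: it is the Wills functional of a dilate of the ball of multipliers. Outside a set of levels of measure $O(\nu^2)$ the solution is unique and Kazmi's algorithm for the split problem converges. No other distribution of levels of the same mean size improves the bound for nonuniqueness by more than an absolute factor.

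\vspace{.25cm}
\noindent{\bf Keywords:} Split general quasi-variational inequality problem, generic finiteness, Wills functional, gradient constraints, iterative algorithms, convergence analysis.

\head{1. Introduction}

\vspace{.3cm}
In what follows $H$, $H_1$ and $H_2$ are real Hilbert spaces, whose inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The metric projection onto a nonempty closed convex set $C$ is $P_C$.

Given $f:H\to H$, the {\it variational inequality problem} of Stampacchia [1] asks for $x\in C$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in C$. In the {\it quasi-variational inequality problem} of Bensoussan, Goursat and Lions [2], the set $C=C(x)$ depends on the unknown. A second mapping $g:H\to H$ leads to the {\it general quasi-variational inequality problem} (in short, GQVIP): find $x\in H$ such that $g(x)\in C(x)$ and
$$\langle f(x),y-g(x)\rangle\ge0,\quad\forall y\in C(x).\eqno(1.1)$$

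Censor, Gibali and Reich [3] linked two variational inequalities by a bounded linear operator. Kazmi [4] did the same for two problems of type (1.1) and proved the convergence of a projection algorithm. His theorem requires, with a small constant $L$, the {\it projection condition}
$$\|P_{C(x)}(z)-P_{C(x')}(z)\|\le L\|x-x'\|,\quad\forall x,x',z\in H.\eqno(1.2)$$
So do the uniqueness and convergence theorems of Noor and Oettli [5] and of Nesterov and Scrimali [6]. The condition holds for Lipschitz translates of a fixed set, and for these Wachsmuth [7] found the sharp thresholds for uniqueness.

For other constraints, such as those in [8,9], condition (1.2) may fail with every $L$. For example, cutting a cap of height $\varepsilon$ from the unit disc moves the projections of some points by more than $\sqrt\varepsilon$. An obstacle problem violating (1.2) is given in [7]. Fixed point theorems may still produce a solution, but they do not say how many solutions there are or whether the algorithm finds one.

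In this paper we answer both questions for typical constraint levels. Let $E$ be a separable Banach space, and let $C(x,w)\subseteq H$ depend on a {\it level} $w\in E$. We write GQVIP$(w)$ for (1.1) with $C(x)=C(x,w)$. Given two such families, indexed by $i\in\{1,2\}$, and a bounded linear operator $A:H_1\to H_2$, the {\it split problem} (in short, SpGQVIP$(w_1,w_2)$) is to find $x\in H_1$ such that
$$x\ \hbox{ solves GQVIP}_1(w_1)\quad\hbox{and}\quad Ax\ \hbox{ solves GQVIP}_2(w_2).\eqno(1.3)$$

Two special cases show what is meant by a level. If $E=\R^d$ and the functions $\phi_j(x,\cdot)$ are convex, we may take
$$C(x,w)=\{y\in Y:\ \phi_j(x,y)\le w_j,\ j=1,\dots,d\}.\eqno(1.4)$$
If $H=H^1_0(O)$ and $E=C(\overline O)$ for a domain $O\subset\R^n$, we may take
$$C(x,w)=\{y:\ |\nabla y|\le\psi+m(x)+w\ \hbox{ a.e. in }O\}.\eqno(1.5)$$

Let $w$ be Gaussian with mean norm $\ell$. Let $\alpha$ be the constant of strong monotonicity, $\nu$ the Lipschitz constant of the coupling and $\Lambda$ a bound for the multipliers. When the state enters only through the right-hand side, as in (1.5), we prove that
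$$\E\,\#\{\hbox{solutions}\}\le\W\Big(\frac{\nu^2\Lambda}{2\alpha}\Big)\le\exp\Big(\frac{\nu^2\Lambda\ell}{2\alpha}\Big),$$
where $\W$ is the Wills functional (Theorem 3.1). The first inequality is best possible for every Gaussian measure and all values of the constants (Theorem 3.2). For small $\nu$ and most levels, (1.2) holds at the solution and the algorithm of [4] converges (Theorems 3.3 and 3.4).

Generic finiteness of equilibria goes back to Debreu [10], and Shannon [11] treats nonsmooth equations in finite dimension. In infinite dimension, the Sard theorems of Smale [12] and of \"Ust\"unel and Zakai [13] concern differentiable mappings, and constraints like (1.5) do not supply such mappings. We replace differentiability by an entropy comparison, following the entropic Kneser--Poulsen theorem of Aishwarya and Li [14]. A related comparison for the Wills functional is due to Mourtada [15]. We know of no earlier generic finiteness theorem for (1.5), and of no dimension-free bound for the mean number of solutions of (1.1).

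\head{2. Iterative algorithms}

\vspace{.3cm}
Under Assumption 2.1 below, $f\circ g^{-1}$ is strongly monotone and Lipschitz continuous. Hence, when $C(x,w)\ne\emptyset$, there is exactly one $v=S_w(x)$ with $g(v)\in C(x,w)$ and $\langle f(v),y-g(v)\rangle\ge0$ for all $y\in C(x,w)$. For any $\rho>0$ it is characterized by
$$g(v)=P_{C(x,w)}(g(v)-\rho f(v)).\eqno(2.1)$$
The solutions of GQVIP$(w)$ are the fixed points of $S_w$.

Let $\rho_1,\rho_2,\gamma>0$, and let $t_n\in(0,1]$ satisfy $\sum t_n=\infty$.

\head{Iterative algorithm 2.1 [4].} Starting from $x^0\in H_1$, put
$$g_1(y^n)=P_{C_1(x^n,w_1)}(g_1(x^n)-\rho_1f_1(x^n)),\eqno(2.2a)$$
$$g_2(z^n)=P_{C_2(Ay^n,w_2)}(g_2(Ay^n)-\rho_2f_2(Ay^n)),\eqno(2.2b)$$
$$x^{n+1}=(1-t_n)x^n+t_n[y^n+\gamma A^*(z^n-Ay^n)].\eqno(2.2c)$$

\head{Iterative algorithm 2.2.} Replace (2.2a-b) by $y^n=S_{1,w_1}(x^n)$ and $z^n=S_{2,w_2}(Ay^n)$, and keep (2.2c).

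\vspace{.3cm}
We next describe the levels. Let $V\ne\{0\}$ be a separable Hilbert space with norm $|\cdot|$, embedded continuously and densely in $E$. Then $E^*\subseteq V\subseteq E$, and the pairing $(\xi,w)$ of $E^*$ and $E$ agrees with the inner product of $V$ when $w\in V$. Let $\mu$ be a centred Gaussian measure on $E$ with Cameron--Martin space $V$, so that $(\xi,\cdot)$ has variance $|\xi|^2$. Put
$$\ell=\int\|w\|_E\,d\mu(w),\qquad B=\{\xi\in E^*:\|\xi\|_{E^*}\le1\}.$$
The set $B$ is compact in $V$, and the pairing is continuous on $B\times E$ when $B$ carries the topology of $V$. See [16] for these and other standard facts on Gaussian measures. For $b>0$ let
$$\Phi_b(s)=\max_{\xi\in bB}\{(\xi,s)-\tfrac12|\xi|^2\}\ge0,\qquad\W(b)=\int e^{\Phi_b}\,d\mu.$$
Thus $\W(b)$ is the Wills functional, that is, the sum of the intrinsic volumes, of $bB/\sqrt{2\pi}$. McMullen's inequality [17], in the form given by Vitale [18], says that $\E\exp\sup_t(X_t-\frac12\E X_t^2)\le\exp\E\sup_tX_t$ for every bounded separable centred Gaussian process. Therefore
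$$\W(b)\le e^{b\ell}.\eqno(2.3)$$

\head{Assumption 2.1.} There are constants $\alpha,\beta,\delta,\nu>0$ and $\kappa\ge0$ such that:
\begin{enumerate}
\item[(i)] $f$ is $\beta$-Lipschitz continuous, $g$ is a $\delta$-Lipschitz continuous bijection, and $\langle f(x)-f(x'),g(x)-g(x')\rangle\ge\alpha\|x-x'\|^2$ for all $x,x'$.
\item[(ii)] $C(x,w)=\{y:(y,w+m(x,y))\in Z\}$, where $Z\subseteq H\times E$ is closed and $m:H\times H\to V$ is continuous. For each $x$, the set $\{(y,w):y\in C(x,w)\}$ is convex.
\item[(iii)] For all $x,x'\in H$ and all $y,y'$ in the projection of $Z$ on $H$,
$$|m(x,y)-m(x',y)|\le\nu\|x-x'\|,$$
$$\|m(x,y)-m(x',y)-m(x,y')+m(x',y')\|_E\le\kappa\|x-x'\|\,\|y-y'\|.$$
\end{enumerate}
In particular, any closed convex $Z$ and any Lipschitz mapping $m=m(x)$ into $V$ are allowed, with $\kappa=0$.

\head{Definition 2.1.} Fix $\Lambda>0$ and put $k=\kappa\delta\Lambda$.
\begin{enumerate}
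\item[(i)] We call $(x,w,v,\lambda)$ a {\it quadruple}, with {\it multiplier} $\lambda$, if $\lambda\in\Lambda B$, $g(v)\in C(x,w)$ and
$$\langle f(v),y-g(v)\rangle+(\lambda,w'-w)\ge0,\quad\forall w'\in E,\ \forall y\in C(x,w').\eqno(2.4)$$
\item[(ii)] $N(w)$ is the number of $x$ for which some $(x,w,x,\lambda)$ is a quadruple.
\item[(iii)] A level $w$ is {\it regular} if for every $x$ there is a quadruple $(x,w,v,\lambda)$.
\end{enumerate}
In a quadruple $v=S_w(x)$. So at a regular level $N(w)$ counts all solutions of GQVIP$(w)$. Regularity follows from a Slater condition.

\head{Lemma 2.1.} Suppose that, for all $x\in H$ and $\|w'\|_E\le2r$, the set $C(x,w')$ contains a point $g(x_0)$ with $\|f(x_0)\|\le M$. Then every $w$ with $\|w\|_E\le r$ is regular for $\Lambda=\delta^2M^2/(4\alpha r)$.

\head{Proof.} Let $v=S_w(x)$ and $\chi(w')=\inf\{\langle f(v),y-g(v)\rangle:y\in C(x,w')\}$. This function is convex and $\chi(w)=0$. If $\|w'-w\|_E\le r$, then
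$$\chi(w')\le\langle f(v),g(x_0)-g(v)\rangle\le\delta M\|x_0-v\|-\alpha\|x_0-v\|^2\le r\Lambda.$$
Hence $\chi$ has a subgradient $-\lambda\in\Lambda B$ at $w$, which gives (2.4). $\Box$

\vspace{.3cm}
From now on $\Delta$ denotes the difference between two instances of a quantity.

\head{Lemma 2.2.} Any two quadruples satisfy
$$\alpha\|\Delta v\|^2+(\Delta\lambda,\Delta w)\le\nu|\Delta\lambda|\,\|\Delta x\|+k\|\Delta x\|\,\|\Delta v\|.\eqno(2.5)$$

\head{Proof.} Put $y=g(v)$, $y'=g(v')$, $d=m(x,y)-m(x',y)$ and $d'=m(x,y')-m(x',y')$. Then $y'\in C(x,w'-d')$ and $y\in C(x',w+d)$. Insert these points in the two inequalities (2.4) and add. This yields
$$\alpha\|\Delta v\|^2+(\Delta\lambda,\Delta w)\le-(\Delta\lambda,d)+(\lambda,d-d'),$$
and Assumption 2.1(iii) gives (2.5). $\Box$

\vspace{.3cm}
Limits of quadruples are quadruples. Together with (2.5) and the compactness of $B$, this shows that the regular levels form a closed set, and that each set $\{N\ge j\}$ is an $F_\sigma$ when $k<\alpha$.

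\head{3. Results}

\vspace{.3cm}
We call a mapping $u$ from a subset of $E$ into $E^*$ {\it cocoercive} if
$$|u(s)-u(s')|^2\le2(u(s)-u(s'),s-s').\eqno(3.1)$$
On a subset of $V$ this says that $I-u$ is nonexpansive. The first lemma is proved by Minty's extension argument [19].

\head{Lemma 3.1.} Let $D$ be a bounded convex subset of $E^*$ which is compact in $V$, and let $X$ be a Hilbert space. Let $\Gamma$ be a nonempty set of tuples $(s,x,u,v)\in E\times X\times D\times X$, any two of which satisfy
$$|\Delta u|^2+\|\Delta v\|^2\le2(\Delta u,\Delta s)+\|\Delta x\|^2.\eqno(3.2)$$
Then $\Gamma$ lies in the graph of a mapping $E\times X\to D\times X$ which satisfies (3.2). In particular ($X=\{0\}$), cocoercive mappings into $D$ extend to $E$.

\head{Proof.} By Zorn's lemma it suffices to add a tuple over a given $(s_0,x_0)$. For each tuple $(s_i,x_i,u_i,v_i)\in\Gamma$ put
$$q_i(u,v)=|u-u_i|^2+\|v-v_i\|^2-2(u-u_i,s_0-s_i)-\|x_0-x_i\|^2.$$
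The sets $\{q_i\le0\}\subseteq D\times X$ are closed, convex and bounded in $V\times X$, hence weakly compact. Take finitely many weights $p_i\ge0$ with sum $1$, and let $(\bar u,\bar v)=\sum p_i(u_i,v_i)$. Then $\sum p_iq_i(\bar u,\bar v)$ is at most
$$\tfrac12\sum_{i,j}p_ip_j\big\{|u_i-u_j|^2+\|v_i-v_j\|^2-2(u_i-u_j,s_i-s_j)-\|x_i-x_j\|^2\big\}\le0.$$
By the minimax theorem on the convex hull of these $(u_i,v_i)$, the sets $\{q_i\le0\}$ have the finite intersection property. So they have a common point. $\Box$

\vspace{.3cm}
Let $\mathsf h$ denote differential entropy. The case $\eta=0$ of the next lemma is the theorem of Aishwarya and Li [14].

\head{Lemma 3.2.} Let $(X,Y)$ be a bounded random vector in $\R^d\times\R^d$, carried by a set on which $|\Delta y|^2\le|\Delta x|^2+\eta$. Let $G$ be an independent standard Gaussian vector. Then, for $t>0$,
$$\mathsf h(Y+\sqrt tG)\le\mathsf h(X+\sqrt tG)+\eta/(4t).$$

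\head{Proof.} Let $G'$ be a further independent copy of $G$. Let $J(a,a')$ be the mutual information of $(X,Y)$ and the observation $(\sqrt aX+G,\sqrt{a'}Y+G')$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given this observation. By the formula of Guo, Shamai and Verd\'u [20], the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error. Applied conditionally on the other half of the observation, it gives
$$\partial_aJ=\tfrac14\E|X-X'|^2,\qquad\partial_{a'}J=\tfrac14\E|Y-Y'|^2.$$
These derivatives are continuous because $X$ and $Y$ are bounded. Thus the derivative of $J(r/t,(1-r)/t)$ in $r\in(0,1)$ is at least $-\eta/(4t)$. Finally, $J(1/t,0)-J(0,1/t)=\mathsf h(X+\sqrt tG)-\mathsf h(Y+\sqrt tG)$. $\Box$

\vspace{.3cm}
The following lemma is the main step. In finite dimension it follows from the area formula. In infinite dimension, finite-dimensional sections of $I-u$ are nonexpansive only up to an additive error. Lemma 3.2 absorbs this error at a cost which does not depend on the dimension.

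\head{Lemma 3.3.} Let $u:E\to bB$ be cocoercive and $R=I-u$. Then $R$ maps $E$ onto $E$, and
$$\mu(R(Q))\le\int_Qe^{\Phi_b}\,d\mu\quad\hbox{for every Borel set }Q\subseteq E.\eqno(3.3)$$
Consequently $\int\#R^{-1}(w)\,d\mu(w)\le\W(b)$.

\head{Proof.} By (3.1), $|\Delta u|^2\le4b\|\Delta s\|_E$. So $R$ is continuous, and $R(Q)$ is analytic and hence measurable. For given $w$, Schauder's theorem provides $\xi\in bB$ with $\xi=u(w+\xi)$, and then $R(w+\xi)=w$.

Choose an orthonormal basis $(e_j)$ of $V$ which lies in $E^*$ and separates the points of $E$. Put $\pi_dw=\sum_{j\le d}(e_j,w)e_j$. Under $\mu$, the vectors $\pi_dw$ and $w-\pi_dw$ are independent, and $\int\|w-\pi_dw\|_E\,d\mu\to0$. By compactness,
$$\eta_d:=\max_{\xi\in bB}|\xi-\pi_d\xi|\to0.$$

Let $\Omega\subseteq R(Q)$ be compact with $p=\mu(\Omega)>0$, and let $W$ have law $\mu(\cdot\,|\,\Omega)$. By von Neumann's selection theorem there is a random $S\in Q$ with $R(S)=W$. Put $U=u(S)=S-W$ and $T=W-\pi_dW$. Inequality (3.1) reads $2(\Delta U,\Delta W)+|\Delta U|^2\ge0$. For two outcomes with the same $T$ we have $\Delta W=\pi_d\Delta W$, and so
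$$|\pi_d\Delta S|^2=|\pi_d\Delta W|^2+2(\Delta U,\Delta W)+|\pi_d\Delta U|^2\ge|\pi_d\Delta W|^2-4\eta_d^2.\eqno(3.4)$$

Let $G$ have law $\mu$ and be independent of $S$. Fix $t>0$, and let $\Ent_d$ be relative entropy with respect to the centred Gaussian law on $\pi_dE$ with covariance $(1+t)I$. Thus
$$\Ent_d(X)=-\mathsf h(X)+\frac{\E|X|^2}{2(1+t)}+\hbox{const}.$$
Write $\Ent_d(X\,|\,T)$ for the mean of $\Ent_d$ over the conditional laws of $X$ given $T$. By convexity, $\Ent_d(X)\le\Ent_d(X\,|\,T)$. In view of (3.4), Lemma 3.2 applies conditionally on $T$. It gives
$$\Ent_d(\pi_d(S+\sqrt tG))\le\Ent_d(\pi_d(W+\sqrt tG)\,|\,T)+\frac{\E(|\pi_dS|^2-|\pi_dW|^2)}{2(1+t)}+\frac{\eta_d^2}t.$$

Adding $\sqrt t\pi_dG$ to both a law and its reference law does not increase relative entropy. So the first term on the right is at most the conditional relative entropy of $\pi_dW$ given $T$ with respect to the standard Gaussian law. By the chain rule this is at most $\Ent_\mu(W)=\log(1/p)$, where $\Ent_\mu$ is relative entropy with respect to $\mu$. Further,
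$$\tfrac12\E(|\pi_dS|^2-|\pi_dW|^2)=\E\{(U,\pi_dW)+\tfrac12|\pi_dU|^2\}\to\E\{(U,S)-\tfrac12|U|^2\}\le\E\Phi_b(S).$$
The $e_j$ generate the Borel sets of $E$, so the left side increases to the relative entropy of $(S+\sqrt tG)/\sqrt{1+t}$ with respect to $\mu$. Let $d\to\infty$ and then $t\to0$. Lower semicontinuity of relative entropy gives
$$\Ent_\mu(S)\le\log(1/p)+\E\Phi_b(S).$$
Since $S\in Q$, Jensen's inequality yields
$$\log p\le\E\Phi_b(S)-\Ent_\mu(S)\le\log\int_Qe^{\Phi_b}\,d\mu.$$
Inner regularity now proves (3.3).

Finally, let $\mathcal Q_n$ be a countable Borel partition of $E$ into sets of diameter at most $1/n$. Then $\#R^{-1}(w)\le\liminf_n\sum_{Q\in\mathcal Q_n}{\bf 1}_{R(Q)}(w)$. The last assertion follows from (3.3) and Fatou's lemma. $\Box$

\head{Theorem 3.1.} Let Assumption 2.1 hold with $k<\alpha$, and put $b=\nu^2\Lambda/(2(\alpha-k))$. Then
$$\int\max\{N(w),1\}\,d\mu(w)\le\W(b)\le e^{b\ell}.\eqno(3.5)$$
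GQVIP$(w)$ has a solution at every regular level, and finitely many solutions at $\mu$-almost every regular level. The regular levels with more than one solution have measure at most $e^{b\ell}-1$.

\head{Proof.} Put $c=b/\Lambda$ and consider the quadruples with $v=x$. If there are none, (3.5) is trivial. For any two of them, (2.5) gives
$$(\Delta\lambda,\Delta w)\le\nu|\Delta\lambda|\,\|\Delta x\|-(\alpha-k)\|\Delta x\|^2\le\tfrac c2|\Delta\lambda|^2.\eqno(3.6)$$
Hence the pairs $(s,u)=(w-c\lambda,-c\lambda)$ satisfy (3.1). By Lemma 3.1 they lie in the graph of a cocoercive mapping $u:E\to bB$, and $R=I-u$ sends $w-c\lambda$ to $w$. By (3.6), distinct solutions at the same level have distinct multipliers. Since $R$ is onto, $\max\{N(w),1\}\le\#R^{-1}(w)$. Lemma 3.3 and (2.3) give (3.5), and with it the assertions on finiteness and uniqueness.

Now let $w$ be regular. Inequality (2.5) with $\Delta w=0$ implies
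$$\|S_w(x)-S_w(x')\|\le(k/\alpha)\|\Delta x\|+(\nu|\Delta\lambda|\,\|\Delta x\|/\alpha)^{1/2}.$$
So $S_w$ is continuous and maps a large ball into itself. As $\Lambda B$ is compact in $V$, any bounded set splits into finitely many pieces on which $|\Delta\lambda|$ is as small as we wish. Thus $S_w$ contracts the Kuratowski measure of noncompactness by the factor $k/\alpha<1$. It has a fixed point by Darbo's theorem [21]. $\Box$

\vspace{.3cm}
We now show that Theorem 3.1 is sharp. Fix $\alpha,\nu,\Lambda>0$ and put $b=\nu^2\Lambda/(2\alpha)$. Let $\mathcal P$ be the class of problems which satisfy Assumption 2.1 with these $\alpha$ and $\nu$, with $\kappa=0$, $g=I$, $\dim H<\infty$, and with any $\beta$. Note that
$$\ell=\sup_K\ \E\max_{\xi\in K}(\xi,G_K),\eqno(3.7)$$
where $K$ runs over the polytopes in $B$ and $G_K$ is a standard Gaussian vector in the span of $K$. Formula (3.7) defines $\ell\in(0,\infty]$ even when $E$ carries no Gaussian measure with Cameron--Martin space $V$. Part (ii) below includes that case.

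\head{Theorem 3.2.}
\begin{enumerate}
\item[(i)] The supremum over $\mathcal P$ of $\int_{\{w\ {\rm regular}\}}N\,d\mu$ equals $\W(b)$.
\item[(ii)] Let $\tau>0$, and let $\mu'$ be any Borel probability measure on $E$ with $\int\|w\|_E\,d\mu'\le\tau$. Then some problem in $\mathcal P$ satisfies
$$\mu'\{w\hbox{ regular}:N(w)\ge2\}\ge10^{-4}\min\Big\{1,\frac{\nu^2\Lambda\ell^2}{\alpha\tau}\Big\}.$$
\end{enumerate}

\head{Proof.} Replacing $C(x,w)$ by $L^{-1}C(Lx,w)$ and $f$ by $L'f(L\,\cdot)$ multiplies $\alpha,\nu,\Lambda$ by $LL',L,L'/L$ respectively. This preserves $b$. So we may assume that $\alpha=1$, $\nu=2$ and $b=2\Lambda$.

\vspace{.2cm}
{\it Step 1.} Let $X\subseteq E^*$ be a finite-dimensional subspace with the inner product of $V$. Let $\pi:E\to X$ be the continuous extension of the orthogonal projection. Let $u:X\to bB\cap X$ be cocoercive, and let $t\in(0,1)$, $w_0\in X$ and $r>0$. We construct a problem in $\mathcal P$ for which each $w$ with $\|w\|_E\le r$ is regular and
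$$N(w)\ge\#\{s\in X:\ s-tu(s)=\pi w+w_0\}.\eqno(3.8)$$

Since $u$ is $2$-Lipschitz, $s\mapsto q=s-tu(s)/2$ is a bi-Lipschitz bijection of $X$. Put $M(q)=tu(s)/2$. Then $M$ is Lipschitz, it is monotone by (3.1), it takes values in $t\Lambda B$, and $q-M(q)=s-tu(s)$. For small $a>0$, take $H=X\times X$ and
$$f(y,z)=\big(y,\ z+a^{-1}M((1-a^2)z/a)\big),$$
$$C(x,w)=\{(y,z):z=a(p-y)\},\qquad p=\pi w+w_0+m(x).$$
Here $m(x)$ is twice the metric projection of the first component of $x$ onto $\Lambda B\cap X$. This problem belongs to $\mathcal P$. The point $S_w(x)=(y,z)$ is determined by $z=a(p-y)$ and
$$y=a^2(p-y)+M((1-a^2)(p-y)).\eqno(3.9)$$
At this point $f=(y,y/a)$, so (2.4) holds with equality for $\lambda=-y$. By (3.9), $\|y\|_{E^*}\le t\Lambda+a^2\|p\|_{E^*}$. As $m$ is bounded, every $w$ with $\|w\|_E\le r$ is regular when $a$ is small.

Suppose that $q-M(q)=\pi w+w_0$. Put $y=M(q)+a^2q/(1-a^2)$, $z=aq/(1-a^2)$ and $x=(y,z)$. Such $q$ are uniformly bounded, so $y\in\Lambda B$ for small $a$. Then $m(x)=2y$ and $p-y=q/(1-a^2)$. Hence (3.9) holds and $S_w(x)=x$. This proves (3.8).

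\vspace{.2cm}
{\it Step 2.} We obtain $u$ by folding, an idea familiar from piecewise congruent mappings [22]. Let $K$ be a symmetric polytope in $\{\|\xi\|_{E^*}<b\}$, and let $X$ be its span. For each nonempty face $F$, including $K$, let $N_F$ be the normal cone and put $O_F={\rm ri}\,F+{\rm ri}\,N_F$. These cells are open and disjoint, and they cover almost all of $X$. Write $s\in O_F$ as $s=y+n$, where $y=P_K(s)$.

For $\eta>0$ let $\zeta(\theta)={\rm dist}(\theta,2\eta\mathbb Z)$. Let $(e_{F,j})$ be an orthonormal basis of the directions parallel to $F$, and put $\zeta_F(y)=\sum_j\zeta((y,e_{F,j}))e_{F,j}$. Given compact sets $Q_F\subset O_F$, define
$$u(s)=y-\zeta_F(y),\qquad s\in Q_F.$$
Then $s-u(s)=n+\zeta_F(y)$ is nonexpansive on $Q_F$, and its Jacobian is $\pm1$ almost everywhere there. For points in different sets $Q_F$, the distance $|\Delta y|$ is bounded away from zero and $|\Delta n|^2\le|\Delta s|^2-|\Delta y|^2$. So, for small $\eta$, the mapping $I-u$ is nonexpansive on $\bigcup Q_F$ and $u$ takes values in $bB\cap X$. Extend $u$ to $X$ by Lemma 3.1.

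\vspace{.2cm}
{\it Step 3.} Let $\varphi$ be the standard Gaussian density on $X$, and take $w_0=0$. Let $r\to\infty$ in (3.8). By the area formula, the supremum in (i) is at least
$$\int_X|\det(I-tDu(s))|\,\varphi(s-tu(s))\,ds.$$
Let $t\to1$, using Fatou's lemma. Then let $\eta\to0$, and then $Q_F\uparrow O_F$. We obtain the lower bound
$$\int_X\varphi(s-P_K(s))\,ds=\int_E\exp\max_{\xi\in K}\{(\xi,s)-\tfrac12|\xi|^2\}\,d\mu(s).$$
This tends to $\W(b)$ along increasing polytopes whose union is dense in $bB$ in the topology of $V$. Together with Theorem 3.1, this proves (i).

\vspace{.2cm}
{\it Step 4.} Take $t=3/4$. On $Q_F$ we have $s-tu(s)=n+\frac14(y+3\zeta_F(y))$. The function $\theta+3\zeta(\theta)$ maps $[0,\eta]$ onto $[0,4\eta]$ and commutes with translation by $2\eta$. So it takes every real value at least twice, at points within $3\eta$ of that value.

Let $O'$ be the union of the cells of $K'=K/4$ which belong to faces of positive dimension. Given a compact subset of $O'$, we can therefore choose the $Q_F$ large and $\eta$ small so that each of its points has at least two preimages under $I-tu$. By (3.8) and inner regularity, the supremum over $\mathcal P$ of the probability in (ii) is at least $\mu'\{\pi w+w_0\in O'\}$. It remains to choose $K$ and $w_0$.

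Let $\psi$ be the support function of $K'$, let $G$ be standard Gaussian in $X$, and put $L=\E\psi(G)$. By symmetry, $\max_{K'}|\xi|^2\le2L^2$. The Gaussian Poincar\'e inequality then gives $\E\psi(G)^2\le3L^2$. Put
$$\sigma=\max\{4b\tau/L,\,4L\},\qquad\varepsilon=L/\sigma\le1/4.$$
Fix $w$ with $\|w\|_E\le2\tau$, so that $\psi(\pi w)\le b\tau/2$. Let $y=P_{K'}(\pi w+\sigma G)$, and let $j$ be the dimension of the face whose relative interior contains $y$. Since $y$ maximizes $(\xi,\pi w+\sigma G)-\frac12|\xi|^2$ on $K'$,
$$\psi(G)\ge(y,G)\ge\psi(G)-(b\tau+L^2)/\sigma\ge\psi(G)-L/2.$$
Almost everywhere, the derivative of $y$ in $G$ is $\sigma$ times an orthogonal projection of rank $j$. Gaussian integration by parts therefore gives
$$\E(y,G)=\sigma\E j,\qquad\E\{(y,G)-\sigma j\}^2=\E|y|^2+\sigma^2\E j.$$
Using also $|(y,G)|\le\psi(G)$, we find $\varepsilon/2\le\E j\le\varepsilon$ and $\E j^2\le10\varepsilon^2+2\varepsilon\le5\varepsilon$. By the Cauchy--Schwarz inequality, $j\ge1$ with probability at least $\varepsilon/20$.

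Since $\mu'\{\|w\|_E\le2\tau\}\ge1/2$, Fubini's theorem provides a value $w_0$ of $\sigma G$ with $\mu'\{\pi w+w_0\in O'\}\ge\varepsilon/40$. By (3.7) we may let $L\to b\ell/4$. Then $\varepsilon\to\min\{1/4,\,b\ell^2/(64\tau)\}$, and (ii) follows. $\Box$

\vspace{.3cm}
We turn to convergence. The next lemma combines two known devices: bounding a divergence by a Gaussian width, as in Eldan [23], and deriving pointwise Lipschitz bounds from a semigroup maximal function, as in [24].

\head{Lemma 3.4.} There is an absolute constant $c_0$ with the following property. If $u:E\to bB$ is cocoercive, then the closed set of those $s$ for which
$$|u(s+h)-u(s)|\le|h|/24,\quad\forall h\in V,\eqno(3.10)$$
has measure at least $1-c_0b\ell$.

\head{Proof.} We may assume that $b\ell$ is small. Every $\xi\in bB$ satisfies $|\xi|\le\sqrt{\pi/2}\,b\ell$, so only $0<|h|\le1$ needs attention.

Let $G$ have law $\mu$. Put $\sigma_t=\sqrt{1-e^{-2t}}$ and
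$$F_t(s)=\sigma_t^{-1}\,\E(u(e^{-t}s+\sigma_tG),G).$$
Monotonicity of $u$ gives $F_t\ge0$. Let $T_rF(s)=\E F(e^{-r}s+\sigma_rG)$ be the Ornstein--Uhlenbeck semigroup. Conditioning $G$ on the Gaussian vector which appears inside $u$ shows that
$$T_rF_t=F_{t+r},\qquad\int F_t\,d\mu=\E(u(G),G)\le b\ell.$$

Let $\tau>0$. We apply Hopf's maximal ergodic inequality [25] to the operator $T_{1/j}$ and the function $F_{1/j}$. It shows that, outside a set of measure at most $b\ell/\tau$, we have $\sum_{i=1}^nF_{i/j}(s)\le n\tau$ for all $n$. Consider the $s$ which have this property for infinitely many $j$ and also satisfy $b\|s\|_E\le\tau$. They have measure at least $1-2b\ell/\tau$. For such $s$, there is $t\in[|h|^2,2|h|^2]$ with $F_t(s)\le3\tau$. Note that $|h|/2\le\sigma_t\le2|h|$ and $1-e^{-t}\le2|h|^2$.

Put $y=(e^{-t}-1)s+\sigma_tG$, $U=u(s+y)-u(s)$ and $z=u(s+h)-u(s)$. Both $|(U,s)|$ and $|(z,s)|$ are at most $2\tau$. Hence
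$$\tfrac12\E|U|^2\le\E(U,y)\le\sigma_t^2F_t(s)+4\tau|h|^2\le16\tau|h|^2.$$
Monotonicity gives $(U-z,y-h)\ge0$, and therefore
$$\sigma_t(z,G)-|z||h|\le(U,y)+|U||h|+4\tau|h|^2.$$
The right side is nonnegative. Take positive parts and expectations. With $G_1$ a standard normal variable, we obtain
$$|z|\,\E(G_1/2-1)_+\le(20\tau+\sqrt{32\tau})|h|.$$
A sufficiently small absolute value of $\tau$ gives (3.10). $\Box$

\head{Theorem 3.3.} Let Assumption 2.1 hold, let $\theta\in(0,1)$, and suppose that $k\le\alpha\theta/3$. There is a measurable set $\Omega\subseteq E$ with
$$\mu(\Omega)\ge1-c_1\frac{\nu^2\Lambda\ell}{\alpha\theta^2},\eqno(3.11)$$
where $c_1$ is an absolute constant, such that the following holds. For every regular $w\in\Omega$, GQVIP$(w)$ has exactly one solution $x^*$, and
$$\|S_w(x)-x^*\|\le\theta\|x-x^*\|,\quad\forall x\in H.\eqno(3.12)$$

\head{Proof.} Put $c=9\nu^2/(\alpha\theta^2)$, $b=c\Lambda$, $a=\sqrt{c\alpha}$ and $q=\theta/2$. We may assume that $b\ell\le1$. To every quadruple attach $u=-c\lambda$ and $s=w+u$. Multiply (2.5) by $2c$ and apply Young's inequality to both terms on the right. Since $\nu^2+ck^2/\alpha\le q^2a^2$, we obtain
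$$|\Delta u|^2+a^2\|\Delta v\|^2\le2(\Delta u,\Delta s)+q^2a^2\|\Delta x\|^2.\eqno(3.13)$$
By Lemma 3.1, the correspondence $(s,x)\mapsto(u,v)$ extends to a mapping $E\times H\to bB\times H$ which satisfies (3.13). For fixed $s$, the mapping $x\mapsto v$ is a $q$-contraction. Let $x(s)$ be its fixed point and $u(s)$ the corresponding value of $u$. Give $V\times H$ the norm $\|(u,v)\|_a=(|u|^2+a^2\|v\|^2)^{1/2}$. As $q\le1/2$,
$$\tfrac34\|(u(s)-u(s'),x(s)-x(s'))\|_a^2\le2(u(s)-u(s'),s-s').\eqno(3.14)$$
Also, (3.13) shows that $u(\cdot)$ is cocoercive.

Let $R=I-u$, let $Q$ be the set where (3.10) fails, and put $\Omega=E\setminus R(Q)$. Lemmas 3.3 and 3.4, together with $\Phi_b\ge0$, give
$$\mu(R(Q))\le\mu(Q)+\W(b)-1\le(c_0+2)b\ell.$$
This is (3.11).

Let $w\in\Omega$ be regular. Since $R$ is onto, $w=R(s^*)$ for some $s^*\notin Q$. Put $u^*=u(s^*)$ and $x^*=x(s^*)$. Given $x\in H$, take a quadruple $(x,w,v,\lambda)$ and put
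$$\xi=-c\lambda,\qquad s=w+\xi=s^*+(\xi-u^*),\qquad e=\|(\xi-u^*,v-x^*)\|_a.$$
By (3.10) and (3.14),
$$\|(u(s)-u^*,x(s)-x^*)\|_a\le|\xi-u^*|/3\le e/3.$$
By (3.13) at the points $(s,x)$ and $(s,x(s))$,
$$\|(\xi-u(s),v-x(s))\|_a\le qa\|x-x(s)\|\le qa\|x-x^*\|+e/6.$$
Adding these gives $e\le2qa\|x-x^*\|$, which implies (3.12). In turn, (3.12) shows that $x^*$ is a fixed point of $S_w$ and that there is no other. $\Box$

\vspace{.3cm}
Put $z^*=g(x^*)-\rho f(x^*)$. Then (2.1) and (3.12) give
$$\|P_{C(x,w)}(z^*)-P_{C(x^*,w)}(z^*)\|\le(2\delta+\rho\beta)\theta\|x-x^*\|,\quad\forall x\in H.$$
So (1.2) holds at $x'=x^*$, $z=z^*$, which is the only place where [4] uses it.

For the split problem, choose $\omega_i>0$ with $\|g_i(x)-g_i(x')\|\ge\omega_i\|x-x'\|$; one may always take $\omega_i=\alpha_i/\beta_i$. For Iterative algorithm 2.1 put
$$\chi_i=\omega_i^{-1}\sqrt{\delta_i^2-2\rho_i\alpha_i+\rho_i^2\beta_i^2},$$
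and for Iterative algorithm 2.2 put $\chi_i=0$.

\head{Theorem 3.4.} For each $i\in\{1,2\}$, let GQVIP$_i$ satisfy Assumption 2.1. Suppose that $\chi_1(1+2\chi_2)<1$. Choose $\theta\in(0,1)$ so that
$$\Theta:=\theta_1(1+2\theta_2)<1,\qquad\hbox{where }\theta_i=\chi_i+(1+\chi_i)\theta.$$
Assume that $k_i\le\alpha_i\theta/3$, and let $\Omega_i$ be the sets given by Theorem 3.3. Let $w_i\in\Omega_i$ be regular, and let $x_i^*$ be the solution of GQVIP$_i(w_i)$. Then, for every $A$, every $\gamma>0$ with $\gamma\|A\|^2\le2$ and every $x^0$,
$$\|x^n-x_1^*\|\le\prod_{j<n}[1-t_j(1-\Theta)]\,\|x^0-x_1^*\|+\frac{\gamma\|A\|(1+\theta_2)}{1-\Theta}\|Ax_1^*-x_2^*\|.$$
In particular, if SpGQVIP$(w_1,w_2)$ has a solution, then $\{x^n\}$ converges strongly to it. The convergence is linear if $\inf t_n>0$.

\head{Proof.} Write $y^n=T_1(x^n)$ and $z^n=T_2(Ay^n)$, and let $v=S_{i,w_i}(x)$. For Iterative algorithm 2.1, the mapping $g_i-\rho_if_i$ is $\omega_i\chi_i$-Lipschitz, so (2.1) gives $\|T_i(x)-v\|\le\chi_i\|x-v\|$. For Iterative algorithm 2.2 this inequality is trivial. With (3.12) it yields
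$$\|T_i(x)-x_i^*\|\le\theta_i\|x-x_i^*\|.$$

The rest follows the computation in [4]. Put $d=\|Ax_1^*-x_2^*\|$. Then
$$\|z^n-Ax_1^*\|\le\theta_2\|A\|\,\|y^n-x_1^*\|+(1+\theta_2)d$$
and
$$y^n+\gamma A^*(z^n-Ay^n)-x_1^*=(I-\gamma A^*A)(y^n-x_1^*)+\gamma A^*(z^n-Ax_1^*).$$
Since $\|I-\gamma A^*A\|\le1$, we obtain
$$\|x^{n+1}-x_1^*\|\le[1-t_n(1-\Theta)]\|x^n-x_1^*\|+t_n\gamma\|A\|(1+\theta_2)d.$$
Induction gives the estimate. The split problem is solvable exactly when $d=0$, and its solution is then $x_1^*$. $\Box$

\vspace{.3cm}
The condition $\chi_1(1+2\chi_2)<1$ is the one which [4, Corollary 3.2] imposes when the constraint sets are constant. It is void for Iterative algorithm 2.2.

For the constraints (1.4), let $E$ be $\R^d$ with the maximum norm, and let $V$ be $\R^d$ with the Euclidean norm divided by $\sigma$. Take $Z=\{(y,p):y\in Y,\ \phi(0,y)\le p\}$ and $m(x,y)=\phi(0,y)-\phi(x,y)$. Then $\ell\le\sigma\sqrt{2\log(2d)}$, and Theorem 3.1 takes the following form.

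\head{Corollary 3.1.} Let $f,g$ satisfy Assumption 2.1(i), let $Y$ be closed and convex, and let the $\phi_j$ in (1.4) be continuous and convex in $y$. Suppose that
$$\sum_j|\phi_j(x,y)-\phi_j(x',y)|^2\le\nu^2\|x-x'\|^2,\quad\forall y\in Y,$$
and that each $\phi_j(x,\cdot)-\phi_j(x',\cdot)$ is $\kappa\|x-x'\|$-Lipschitz on $Y$. Let the $w_j$ be independent centred normal variables with variance $\sigma^2$, and let $\kappa\delta\Lambda<\alpha$. Then the mean number of solutions which have a multiplier with $\sum|\lambda_j|\le\Lambda$ is at most
$$\exp\Big(\frac{\nu^2\Lambda\sqrt{2\log(2d)}}{2(\alpha-\kappa\delta\Lambda)\sigma}\Big).$$

For the constraints (1.5), let $O\subset\R^n$ be a bounded Lipschitz domain. Take $H=H^1_0(O)$, $E=C(\overline O)$, and let $V$ be the Sobolev space $H^p(O)$ of any order $p>n/2$. Since $V$ embeds in a H\"older space, Kolmogorov's continuity criterion provides the measure $\mu$. Lemma 2.1 applies with $x_0=0$, and Theorems 3.1 and 3.3 give the next result.

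\head{Corollary 3.2.} Let $g=I$, and let $f$ be $\alpha$-strongly monotone and Lipschitz continuous. Let $m:H\to H^p(O)$ be $\nu$-Lipschitz continuous, let $\psi\in L^\infty(O)$, and suppose that $\psi+m(x)\ge2r>0$ for all $x$. Then, for $\mu$-almost every $w$ with $\|w\|_\infty\le r$, the problem with the gradient constraint (1.5) has a finite nonzero number $N(w)$ of solutions, and
$$\int_{\|w\|_\infty\le r}N\,d\mu\le e^\varepsilon,\qquad\varepsilon=\frac{\nu^2\|f(0)\|^2\ell}{8\alpha^2r}.$$
For all $w$ in this ball outside a set of measure at most $8c_1\varepsilon$, the solution is unique and each step of $x^{n+1}=S_w(x^n)$ at least halves the error. The same holds for the bilateral obstacle $|y|\le\psi+m(x)+w$.

\head{Remark 3.1.} Let $\kappa=0$, and dilate $\mu$ so that its mean norm is $\tau$. Theorem 3.1 then bounds the probability of nonuniqueness at a regular level by $\min\{1,\nu^2\Lambda\ell^2/(\alpha\tau)\}$. By Theorem 3.2(ii), Gaussian levels are thus optimal among all distributions, up to an absolute factor. If $\ell=\infty$, no distribution with finite mean norm makes this probability tend to zero with $\nu$ uniformly over $\mathcal P$. So neither the exceptional set nor the finiteness of $\ell$ can be dispensed with.

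\head{Remark 3.2.} Our theorems concern most levels, whereas those of [4-7] apply to every problem which satisfies (1.2) with a small constant. As in [4], convergence to a solution of the split problem presupposes that there is one. For a fixed $A$ this ties $w_1$ and $w_2$ together. It therefore matters that Theorem 3.4 needs no independence of the two levels, and that the sets $\Omega_i$ do not depend on $A$.

\head{References}
\begin{enumerate}
\item Stampacchia, G: Formes bilin\'eaires coercitives sur les ensembles convexes. C.R. Acad. Sci. Paris {\bf 258}, 4413-4416 (1964)
\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations quasi-variationnelles stationnaires. C.R. Acad. Sci. Paris {\bf 276}, 1279-1284 (1973)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms {\bf 59}, 301-323 (2012)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
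\item Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche {\bf 49}, 313-331 (1994)
\item Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. {\bf 31}, 1383-1396 (2011)
\item Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
\item Facchinei, F, Kanzow, C, Sagratella, S: Solving quasi-variational inequalities via their KKT conditions. Math. Program. {\bf 144}, 369-412 (2014)
\item Rodrigues, JF, Santos, L: Variational and quasi-variational inequalities with gradient type constraints. In: Topics in Applied Analysis and Optimisation. Springer, Cham, 2019
\item Debreu, G: Economies with a finite set of equilibria. Econometrica {\bf 38}, 387-392 (1970)
\item Shannon, C: Regular nonsmooth equations. J. Math. Econom. {\bf 23}, 147-165 (1994)
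\item Smale, S: An infinite dimensional version of Sard's theorem. Amer. J. Math. {\bf 87}, 861-866 (1965)
\item \"Ust\"unel, AS, Zakai, M: The Sard inequality on Wiener space. J. Funct. Anal. {\bf 149}, 226-244 (1997)
\item Aishwarya, G, Li, D: The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664 (2024)
\item Mourtada, J: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
\item Bogachev, VI: Gaussian Measures. American Mathematical Society, Providence, 1998
\item McMullen, P: Inequalities between intrinsic volumes. Monatsh. Math. {\bf 111}, 47-53 (1991)
\item Vitale, RA: The Wills functional and Gaussian processes. Ann. Probab. {\bf 24}, 2172-2178 (1996)
\item Minty, GJ: On the extension of Lipschitz, Lipschitz-H\"older continuous, and monotone functions. Bull. Amer. Math. Soc. {\bf 76}, 334-339 (1970)
\item Guo, D, Shamai, S, Verd\'u, S: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory {\bf 51}, 1261-1282 (2005)
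\item Darbo, G: Punti uniti in trasformazioni a codominio non compatto. Rend. Sem. Mat. Univ. Padova {\bf 24}, 84-92 (1955)
\item Brehm, U: Extensions of distance reducing mappings to piecewise congruent mappings on $\R^m$. J. Geom. {\bf 16}, 187-193 (1981)
\item Eldan, R: Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal. {\bf 28}, 1548-1596 (2018)
\item Ambrosio, L, Bru\`e, E, Trevisan, D: Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. Adv. Math. {\bf 339}, 426-452 (2018)
\item Krengel, U: Ergodic Theorems. De Gruyter, Berlin, 1985
\end{enumerate}
\end{document}
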